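# Maximizing Social Welfare under Spectrum Uncertainty Is PSPACE-Complete, and the Base of the $2^r$ Dynamic Program Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an operator-based cognitive radio network, secondary users ask for single time slots before given deadlines, and the operator serves them on channels that primary users occupy at random. When all $N$ requests are known in advance, Li, Zheng, Ekici and Shroff maximize the expected social welfare by dynamic programming. For a fixed set of channels their algorithm takes $2^r$ times a polynomial number of steps, where $r$ is the largest number of overlapping requests. In this paper, we determine how far this running time can be improved. Our results hold for every fixed pool of i.i.d. channels with rational parameters in which availability or sensing is uncertain, for instance one perfectly observed channel that is idle with probability $1/2$. We first show that the problem is PSPACE-complete. We then show that, under the Strong Exponential Time Hypothesis (SETH), the factor $2^r$ cannot be replaced by $(2-\epsilon)^r$ for any $\epsilon>0$. Both lower bounds hold with integer valuations at most $N$, and even for approximation within a factor $1-N^{-\zeta}$, for any fixed $\zeta>0$.

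## I. Introduction

Cognitive radio networks let secondary users (SUs) transmit on channels that primary users (PUs) leave idle. At short time scales, the operator does not know which channels will be idle later, and it may misjudge which are idle now. Li, Zheng, Ekici and Shroff [1] model both effects for requests with arbitrary valuations and deadlines. They give an optimal algorithm for the offline case, in which the requests are known but the future channel states are not, and use it as the benchmark for their online auction. The algorithm keeps one state for every subset of the overlapping requests. For a fixed number of channels it is therefore polynomial when $r=O(\log N)$, and exponential in general.

There are reasons to expect a much faster algorithm. Without uncertainty, the problem is a bipartite matching problem. With uncertainty, every request is still just an interval with a valuation, and all slots are statistically identical. To our knowledge, no hardness result was known for it.

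Existing lower bounds for related problems use structure that this model lacks. The closest are for online Bayesian bipartite matching. Papadimitriou, Pollner, Saberi and Wajc [2] prove that its optimal online policy is PSPACE-hard to approximate within some constant, and Braverman et al. [3] extend this to unweighted graphs. The graph in [2] encodes a formula directly, whereas here each slot can serve every request that is waiting. In stochastic scheduling, Papadimitriou [4] proves PSPACE-hardness using precedence constraints. Moseley et al. [5] and Hwang [6] prove #P-hardness for total completion time on parallel machines with job-dependent distributions. None of these results applies to one i.i.d. channel, or determines the dependence on $r$.

In this paper, we show that the dynamic program of [1] is essentially the best possible. Our contributions are as follows.

- We give a dichotomy for fixed pools of i.i.d. channels. If every usable channel is always idle and always sensed idle, the offline problem is polynomial. For every other pool it is PSPACE-complete, and it has no fully polynomial-time approximation scheme (FPTAS) unless P = PSPACE.
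- For every such uncertain pool, we prove that SETH rules out time $(2-\epsilon)^r(N+H)^{O(1)}$, where $H$ is the horizon. This matches the base of the algorithm in [1].
- We show that both bounds hold for approximation within $1-N^{-\zeta}$. Under the randomized versions of the assumptions, they also hold for algorithms that only produce the schedule.

Our approximation gap is smaller than the constant gap of [2], [3]. In exchange, the hardness holds when every offline vertex is adjacent to an interval of arrivals and all arrival probabilities are equal.

The reduction borrows two ideas. Representing literals by unit capacities and clauses by rare arrivals comes from [2]. Checking one random clause during a single pass over an assignment goes back to [7], [8]. Bounds of the form $(2-\epsilon)^{\text{width}}$ follow the program of [9]. The new step is to create the capacities from rare bursts of idle slots, in a way that stores and reads $n$ bits with only $n+\mathrm{polylog}(n)$ overlapping requests.

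The rest of the paper proceeds as follows. Section II gives the model. Section III simulates a stochastic formula on one channel, and Section IV extends the simulation to every uncertain pool. Section V derives the lower bounds, and Section VI concludes.

## II. System Model and Problem Formulation

We use the model of [1]. There is a fixed pool of $C\ge1$ channels, which is not part of the input. Independently across channels and slots, channel $k$ is reported idle with probability $P_I(k)$. Given this report, it is really idle with probability $P_0(k)$. Channels managed by the operator have $P_0(k)=1$, while for other channels $P_0(k)$ reflects sensing errors. These probabilities and the collision penalty $Q\ge0$ are rational. Channels with $P_I(k)P_0(k)=0$ are useless and are omitted.

Request $i$ has a valuation $w_i\ge0$ and a window of slots $[a_i,d_i]\subseteq[1,H]$. It is *outstanding* during its window until it is served. In each slot the operator sees the reports and assigns outstanding requests to reported channels, one to one. If the channel is idle, the request is served and $w_i$ is earned. Otherwise the operator pays $Q$ and the request stays.

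The *offline problem* is to compute OPT, the largest expected welfare of a policy that knows all requests but no future channel states. Times are written in unary, and

$$r=\max_t\,|\{i: a_i\le t\le d_i\}| .$$

Algorithm 1 of [1] computes OPT with $2^r(r+H)^{O(1)}$ arithmetic operations for fixed $C$.

Let

$$p=\min_k P_0(k)\cdot\prod_k P_I(k).$$

We call the pool *uncertain* if $p<1$. A *single-channel instance* has one channel with $P_I=p$ and $P_0=1$. For such an instance, let $F(D,t)$ be the optimal welfare from slot $t$ onward when $D$ is outstanding. Write $D^+$ for $D$ after the expirations at $t$ and the arrivals at $t+1$. Then $F(\cdot,H+1)=0$ and

$$F(D,t)=F(D^+,t+1)+p\max\Big\{0,\ \max_{i\in D}\big[w_i+F((D\setminus\{i\})^+,t+1)-F(D^+,t+1)\big]\Big\}. \tag{1}$$

We will use the following standard exchange argument.

**Lemma 2.1.** *In an idle slot of a single-channel instance, serving an outstanding request $i$ is at least as good as leaving the slot unused. It is also at least as good as serving an outstanding request $j$ with $w_j\le w_i$ and $d_j\ge d_i$.*

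*Proof.* Take a policy that starts with the other action. Serve $i$ instead, and imitate that policy afterwards. If it later serves $i$, leave that slot unused in the first case and serve $j$ in the second. The welfare does not decrease on any sample path. ∎

SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O((2-\epsilon)^n)$. The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time $2^{o(n)}$ [10]. Throughout, hidden constants may depend on the pool.

## III. Simulating a Formula on One Channel

In this section, we build a single-channel instance whose optimal welfare reveals the value of a game. We first define the game, then give the construction, and finally analyze it.

### A. Stochastic formulas

A *stochastic formula* $\Phi$ is a CNF formula with at most three literals per clause, over an ordered list of variables $v_1,\dots,v_\nu$. Each variable is marked *early*, *chosen* or *random*. A player first fixes all early variables. The others are then set in list order, chosen variables by the player and random variables by fair coins. Let $\mathrm{val}(\Phi)$ be the largest probability with which the player can satisfy $\Phi$.

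Let $n$ be the number of early variables and $\rho$ the number of random ones. We say that $\Phi$ has *width* $\omega$ if:

- the variables of each clause lie within $\omega$ consecutive positions of the list;
- each variable occurs at most $\omega$ times;
- $\rho\le\omega$.

Note that early variables are fixed first but may stand anywhere in the list. Proposition 3.1 shows that each of them costs only one overlapping request.

**Proposition 3.1.** *Fix a rational $p\in(0,1)$. Let $\Phi$ have width $\omega$, and let the integer $s$ be at least $\nu$, $\omega$ and the number of clauses. In time $s^{O(1)}$ one can compute a single-channel instance with rational valuations in $[0,2]$,*

$$H\le N\le s^{O(1)},\qquad r\le n+O\big((\omega^2+\log s)^4\big),$$

*and rationals $0\le V_0<V_1\le s^{O(1)}$ with $V_1-V_0\ge s^{-O(1)}$, such that*

$$\mathrm{val}(\Phi)=1\ \Rightarrow\ \mathrm{OPT}\ge V_1,\qquad \mathrm{val}(\Phi)\le1-1/s\ \Rightarrow\ \mathrm{OPT}\le V_0 .$$

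We may assume that $s$ exceeds a large constant depending on $p$.

To prepare the construction, we express satisfaction by a score. For each literal $\ell$, a bit $z_\ell=1$ declares $\ell$ false. Let $\mathcal E$ be the multiset consisting of the clauses, viewed as sets of literals, and two copies of $\{v_j,\neg v_j\}$ for every $j$. Let $\ell_i$ be the negative literal of the $i$th early variable. For $x\in\{0,1\}^n$, put

$$f(x,z)=\sum_\ell z_\ell-\sum_{e\in\mathcal E}\prod_{\ell\in e}z_\ell-\sum_{i=1}^n(x_i-z_{\ell_i})^2 .$$

For one variable, $z_v+z_{\neg v}-2z_vz_{\neg v}$ is $1$ if exactly one of its literals is declared false, and $0$ otherwise. Hence $f=\nu$ exactly when $z$ describes a satisfying assignment whose early variables equal $x$. In all other cases $f\le\nu-1$.

### B. Blocks

Time is divided into consecutive blocks. An $(l,m)$-*block* has $l$ slots, $m$ requests called *guards* and $l$ requests called *fillers*. The window of each of these requests is the whole block. Guards have valuation $2$, and the fillers of a block share a smaller valuation. The first $m$ idle slots of the block will go to guards, and we call the remaining idle slots *free*.

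Set

$$L=s^9,\quad K=\omega^2+6\omega+\lceil\log_2s\rceil,\quad M=K^4,\quad \alpha=\big\lceil\sqrt{8\log_2L}\big\rceil,\quad B=\lceil pM\rceil+\alpha K^2 .$$

Let $h$ be the least integer with $q:=p^h\le L^{-4}$. Then $q\ge pL^{-4}$, $h\le M\le L$ and $B+K\le M$. Table I lists the four kinds of blocks. The first three are called *writing blocks*.

**Table I: Types of blocks**

| Block | $(l,m)$ | Number of free slots |
|---|---|---|
| open | $(M,0)$ | at least $K$, except with probability $e^{-p^2M/2}$ |
| coin | $(M,\lfloor pM\rfloor)$ | positive with probability $\mu$, where $\lvert\mu-\frac12\rvert\le\frac1{4\omega}$ |
| query | $(h,h-1)$ | one with probability $q$, and otherwise zero |
| burst | $(M,B)$ | distributed as $X=(\mathrm{Bin}(M,p)-B)^+$ |

The first row follows from Hoeffding's inequality. The second follows from the Berry–Esseen theorem, which gives $\mu=\frac12+O(K^{-2})$. For burst blocks, define

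$$\tau(k)=\Pr[X\ge k],\qquad \varphi(k)=\mathbb E\min(X,k),\qquad \eta=\tau(1),\qquad\theta=\Pr[X=K].$$

Thus $\varphi(k)-\varphi(k-1)=\tau(k)$ for $k\ge1$. Lemma 3.1 says that free slots in a burst block are rare, but that getting $K$ of them is not much rarer than getting one.

**Lemma 3.1.** *We have $\eta\le L^{-16}$, $\ \theta\ge\eta/(2L)$ and $\theta\ge s^{-O(1)}$. Moreover, $\Pr[X=k]\ge\theta$ for $1\le k\le K$.*

*Proof.* Hoeffding's inequality gives $\eta\le e^{-2\alpha^2}\le L^{-16}$. Let $\pi_j=\Pr[\mathrm{Bin}(M,p)=j]$. Then

$$1-\frac{\pi_{j+1}}{\pi_j}=\frac{j+1-p(M+1)}{(1-p)(j+1)} .$$

This is positive for $j\ge B$, which proves the last claim and gives $\eta\le M\pi_{B+1}$. For $B<j<B+K$, it is $O(\alpha/K^2)=O(K^{-3/2})$, and so at most $1/(2K)$. Hence $\theta=\pi_{B+K}\ge\pi_{B+1}/2\ge\eta/(2L)$.

Finally, $\pi_j\ge(M+1)^{-1}e^{-M\,\mathrm{KL}(j/M\,\|\,p)}$ [11, Theorem 11.1.4], and $\mathrm{KL}(y\,\|\,p)\le(y-p)^2/(p(1-p))$. Since $B+K-pM\le2\alpha K^2$, we get

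$$\theta\ge(M+1)^{-1}e^{-4\alpha^2/(p(1-p))}\ge s^{-O(1)}. \qquad ∎$$

### C. Construction

All remaining requests are called *tokens*. Each is released at the start of a writing block and expires at the end of a burst block. In its own block, the operator can serve a token for a small premium over a filler. It can also keep the token in the hope of a burst. The value of keeping $k$ tokens is concave in $k$, so suitable premiums make it optimal to keep a prescribed number. Prescribing this number just before and just after a deadline constrains the tokens that expire there.

**Timeline.** First, for $i=n,n-1,\dots,1$, an open block releases *input token* $i$. Then come rounds $j=1,\dots,\nu+\omega-1$, with the following steps.

1. If $j\le\nu$, a block releases the *literal token* of $\neg v_j$. It is a coin block if $v_j$ is random, and an open block otherwise. Next, an open block releases the literal token of $v_j$.
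2. For each $e\in\mathcal E$ whose last variable is $v_j$, a query block releases one *query token* for each literal of $e$.
3. If $j\ge\omega$, the literals $\neg v_{j-\omega+1}$ and $v_{j-\omega+1}$ are tested in turn. A *test* is an open block that releases $K$ *balancing tokens*, followed by two burst blocks.

Literal, query and balancing tokens are called *working tokens*. The *class* of $\ell$ consists of its literal token and its query tokens, and $m_\ell$ denotes its size. By the width condition, the whole class is released before the test of $\ell$.

**Deadlines.** The class of $\ell$ expires at the end of the first burst block of its test. The balancing tokens expire at the end of the second. Input token $i$ expires together with the class of $\ell_i$, at the end of a block that we denote by $b_i$. Note that $b_1,\dots,b_n$ occur in this order.

At any time, the classes that are alive belong to at most $\omega$ variables. They contain at most $\omega(\omega+6)\le K-1$ tokens. Therefore $r\le n+2K+2M$. There are fewer than $L$ blocks and fewer than $L$ tokens, and the fillers give $H\le N$.

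**Valuations.** Let

$$\kappa=\theta/L^3,\qquad\delta=2q/L^3,\qquad\text{so that}\quad\delta\theta=2\kappa q .$$

Let $u_i=\frac12-i\delta$ for $1\le i\le n+1$. Input token $i$ has valuation $u_i$. The fillers of its block have valuation $u_i-\beta_0$, where

$$\beta_0=\delta\tau(K+1)+\kappa q\le2\delta\eta\le\delta .$$

In a burst block $b$, the fillers have valuation $u_i$, where $i$ is the first input token that expires after the end of $b$. If there is none, take $i=n+1$. Put $\gamma_b=1-u_i\in[\frac12,1]$. If $b$ belongs to the test of $\ell$, put

$$\lambda_b=\begin{cases}\gamma_b\,\tau(K)&\text{for the first burst block,}\\[2pt] \gamma_b\,\big(\tau(K-m_\ell)+\tau(K-m_\ell+1)\big)/2&\text{for the second.}\end{cases}$$

Each working token $j$ has a *bonus* $\sigma_j$:

| Token | Bonus |
|---|---|
| query token | $1$ |
| literal token released in a coin block | $1+q$ |
| literal token of some $\ell_i$ | $0$ |
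| any other literal token | $q$ |
| balancing token | $0$ |

Its *premium* is

$$\beta_j=\kappa\sigma_j+\sum_{\text{burst blocks }b\text{ in its window}}\lambda_b\ \in(0,L\eta].$$

In the $g$th writing block of the rounds, the fillers have valuation $1+gL\eta$. A working token $j$ released there has valuation $1+gL\eta+\beta_j$. All working tokens thus have valuations in $[1,1+L^2\eta]$. Every number above is a rational that can be computed in time $s^{O(1)}$.

These choices determine which outstanding tokens are worth strictly more than the fillers.

- In a writing block, they are the tokens released in that block.
- In a burst block, they are the working tokens and, in block $b_i$ only, input token $i$. That token exceeds the fillers by $\delta$.

### D. Analysis

Call a deterministic policy *regular* if it has two properties. First, in an idle slot it serves a guard if one is outstanding, and otherwise a filler or a token worth strictly more than the fillers. Second, its decision depends only on the slot, the outstanding set, and the channel states of the writing blocks so far. A filler is always available, and guards and fillers expire no later than any other outstanding request. By Lemma 2.1 and (1), some optimal policy is regular.

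The *gain* from serving a token is its valuation minus that of the current fillers. The welfare of a regular policy is the sum of three terms: the valuations of the guards served, one filler valuation for each free slot, and the gains. The first two terms do not depend on the policy. Their expectation $A_0\ge0$ is an explicit binomial sum.

Given the channel states of the writing blocks, the *quiet run* of the policy is the run in which all slots of all burst blocks are busy. In the quiet run:

- $S$ is the set of working tokens served;
- $x_i=1$ if input token $i$ is not served, and $x_i=0$ otherwise;
- $k_b$ is the number of working tokens outstanding in burst block $b$.

Define

$$\Psi=\mathbb E\Big[\sum_{j\in S}\beta_j+\beta_0\sum_i(1-x_i)+\sum_b\gamma_b\varphi(k_b)+\delta\sum_ix_i\,\tau(k_{b_i}+1)\Big].$$

Lemma 3.2 shows that the quiet run determines the welfare up to a negligible error.

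**Lemma 3.2.** *A regular policy has expected welfare at most $A_0+\Psi+O(\kappa qL^{-4})$. If in burst blocks it always serves a request of highest valuation, its expected welfare is at least $A_0+\Psi-O(\kappa qL^{-4})$.*

*Proof.* A burst block without free slots serves only guards. So the actual run and the quiet run serve the same tokens until the first burst block that has a free slot. Such a block exists with probability at most $L\eta$. The total gain in writing blocks always lies in $[0,L^2\eta]$. Hence its expectation differs from the first two terms of $\Psi$ by at most $L^3\eta^2$.

Consider a burst block $b$ with $X_b$ free slots. Put $Y_b=\gamma_b\min(X_b,k_b)$, and add $\delta x_i\mathbf 1[X_b>k_b]$ to it if $b=b_i$. Since $X_b$ is independent of the quiet run, $\sum_b\mathbb E\,Y_b$ equals the last two terms of $\Psi$.

Suppose that no earlier burst block had a free slot. Each outstanding working token offers a gain in $[\gamma_b,\gamma_b+L^2\eta]$, and $\delta\le\gamma_b$. So the gain in $b$ is at most $Y_b+L^3\eta\,\mathbf 1[X_b\ge1]$. It is at least $Y_b$ if the highest valuations are served first.

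An earlier burst block has a free slot with probability at most $L\eta$, independently of $X_b$. In that case both the gain and $Y_b$ lie in $[0,\,2L\,\mathbf 1[X_b\ge1]]$.

Summing over $b$, the total error is $O(L^4\eta^2)$. By Lemma 3.1,

$$L^4\eta^2\le2\theta L^{-11}=2\kappa L^{-8}=O(\kappa qL^{-4}). \qquad ∎$$

Next we show that each test limits its class to one service, and that it couples input token $i$ to the class of $\ell_i$. Let $y_\ell$ be the number of tokens of the class of $\ell$ in $S$.

**Lemma 3.3.** *There is a constant $A_1\ge0$, independent of the policy and computable in time $s^{O(1)}$, such that $\Psi=A_1+\kappa\,\mathbb E[\Gamma-P]$. Here $\Gamma$ and $P$ satisfy the following in every quiet run.*

1. *$|\Gamma|\le3L$ and $0\le P\le2L^6$.*
2. *$P=0$ if, in the test of every $\ell$, the first burst block has $k_b\in\{K-1,K\}$ and the second has $k_b=K-m_\ell$. Otherwise $P\ge L^3/4$.*
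3. *If $P=0$, then $y_\ell\le1$ for all $\ell$, and*

$$\Gamma=\sum_{j\in S}\sigma_j+q\sum_i(2x_iy_{\ell_i}-x_i).$$

*Proof.* Let $N_b$ be the number of working tokens whose window contains $b$. In the quiet run, a token can be served only in the block that releases it. Therefore

$$\sum_{j\in S}\beta_j=\kappa\sum_{j\in S}\sigma_j+\sum_b\lambda_b(N_b-k_b).$$

Put $\psi_b(k)=\gamma_b\varphi(k)-\lambda_bk$ and $\psi_b^*=\max_{k\ge0}\psi_b(k)$. The identity for $\Psi$ then holds with

$$A_1=n\beta_0+\sum_b(\lambda_bN_b+\psi_b^*),\qquad P=\frac1\kappa\sum_b\big(\psi_b^*-\psi_b(k_b)\big),$$

$$\Gamma=\sum_{j\in S}\sigma_j-q\sum_ix_i+\frac{2q}{\theta}\sum_ix_i\big(\tau(k_{b_i}+1)-\tau(K+1)\big).$$

The increments of $\psi_b$ are $\psi_b(k)-\psi_b(k-1)=\gamma_b\tau(k)-\lambda_b$. We bound them with Lemma 3.1, noting that $1\le K-m_\ell\le K$.

- In a first burst block, the increment is at least $\gamma_b\theta$ for $k\le K-1$, zero for $k=K$, and at most $-\gamma_b\theta$ for $k>K$.
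- In a second burst block, it is at least $\gamma_b\theta/2$ for $k\le K-m_\ell$, and at most $-\gamma_b\theta/2$ for $k>K-m_\ell$.

Since $\gamma_b\theta/2\ge\kappa L^3/4$, this proves part 2.

All increments are at most $\eta$ in absolute value, so $P\le L^2\eta/\kappa\le2L^6$. The three terms of $\Gamma$ are at most $2L$, $qL$ and $4qL^2$ in absolute value. This proves part 1.

The two counts in the test of $\ell$ differ by $m_\ell-y_\ell$, the number of outstanding tokens of the class. If $P=0$, the second count is $K-m_\ell$, so the first is $K-y_\ell$. This forces $y_\ell\le1$. Finally, $\tau(K-y+1)-\tau(K+1)=y\theta$ for $y\in\{0,1\}$, which gives part 3. ∎

With these lemmas, we can compare the quiet run with the game.

*Proof of Proposition 3.1.* Let $z_\ell=1$ if the literal token of $\ell$ is in $S$, and write $\sigma_\ell$ for the bonus of that token. Let $o_e=1$ if the query block of $e$ has a free slot. Let $O$ be the number of coin blocks with a free slot, and let $Z\le O$ be the number of literal tokens served in coin blocks. By the choice of the bonuses,

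$$\sum_\ell\sigma_\ell z_\ell+q\sum_i(2x_iz_{\ell_i}-x_i)=Z+qf(x,z)+q\sum_{e}\prod_{\ell\in e}z_\ell . \tag{2}$$

Put $R=\mu\rho+q\nu+q|\mathcal E|$.

*Case 1: $\mathrm{val}(\Phi)=1$.* We describe a regular policy that follows a winning strategy, and serves a filler in any free slot it does not need.

- It keeps input token $i$ exactly when the strategy sets the $i$th early variable to true.
- It regards a random variable as true exactly when its coin block has a free slot.
- It serves the literal tokens of the false literals.
- In the first query block with a free slot, it serves the query token of a true literal. One exists because the strategy always wins. It serves no other query token in a writing block.
- In the test of $\ell$, it serves balancing tokens until exactly $K-m_\ell$ working tokens outside the class of $\ell$ remain.
- In burst blocks, it serves the highest valuations first.

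Suppose that every open block has at least $K$ free slots. Then the quiet run can carry out all these steps. In particular, the other classes hold at most $K-1-m_\ell$ tokens, so the $K$ balancing tokens suffice. We get $P=0$, $f=\nu$ and $Z=O$. By Lemma 3.3 and (2),

$$\Gamma\ge O+q\nu+\mathbf 1[\,o_e=1\text{ for some }e\,].$$

The right side has expectation at least $R-q^2|\mathcal E|^2\ge R-qL^{-2}$.

Some open block has fewer than $K$ free slots with probability at most $Le^{-p^2K^4/2}$. This is smaller than any fixed negative power of $s$, because $K\ge\log_2s$. On that event we lose $O(L^6)$, by part 1 of Lemma 3.3. Lemma 3.2 now gives

$$\mathrm{OPT}\ge A_0+A_1+\kappa R-O(\kappa qL^{-2}). \tag{3}$$

*Case 2: $\mathrm{val}(\Phi)\le1-1/s$.* Take a regular optimal policy, and let

$$U=\sum_\ell\sigma_\ell z_\ell+q\sum_i(2x_iz_{\ell_i}-x_i)+\sum_eo_e\Big(1-\prod_{\ell\in e}z_\ell\Big)+6q\sum_eo_e .$$

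We claim that $\Gamma-P\le U$ in every quiet run. If $P>0$, then $\Gamma-P\le3L-L^3/4\le-1\le U$.

If $P=0$, each class is served at most once. The query block of $e$ therefore serves a token only if $o_e=1$ and $z_\ell=0$ for some $\ell\in e$, and it serves at most one. Also, $y_\ell\le z_\ell+\sum_{e\ni\ell}o_e$ and $|e|\le3$. The claim follows from part 3 of Lemma 3.3.

The bits $z_\ell$ with $\ell\in e$ are determined before the query block of $e$, so they are independent of $o_e$. By (2),

$$\mathbb E\,U\le\mathbb E[Z+qf(x,z)]+q|\mathcal E|+6q^2L. \tag{4}$$

Now read an assignment off the quiet run. The early variables take the values $x$. A random variable is true if its coin block has a free slot. A chosen variable $v$ takes the value $z_{\neg v}$. If $Z=O$ and $f=\nu$, this assignment satisfies $\Phi$. So whenever it fails to satisfy $\Phi$, we have $Z\le O-1$ or $f\le\nu-1$. Hence

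$$Z+qf(x,z)\le O+q\nu-q\,\mathbf 1[\text{the assignment fails}]. \tag{5}$$

It remains to bound the probability of failure. Generate the slot pattern of each coin block from its truth value and an independent seed. Fix these seeds and the channel states of the other writing blocks. The vector $x$ is determined before any coin block, and each chosen value depends only on earlier coin blocks. So we obtain a deterministic strategy for the game.

That strategy fails on at least a $1/s$ fraction of the $2^\rho$ outcomes. Each outcome has probability at least $2^{-\rho}(1-\frac1{2\omega})^\rho\ge2^{-\rho}/2$. The assignment therefore fails with probability at least $1/(2s)$. Combining (4), (5) and Lemmas 3.2 and 3.3 gives

$$\mathrm{OPT}\le A_0+A_1+\kappa R-\frac{\kappa q}{2s}+O(\kappa qL^{-2}). \tag{6}$$

By (3) and (6), we can take

$$V_1=A_0+A_1+\kappa R-\frac{\kappa q}{8s},\qquad V_0=V_1-\frac{\kappa q}{4s}.$$

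The gap is at least $s^{-O(1)}$ by Lemma 3.1. ∎

## IV. Extension to Every Uncertain Pool

In this section, we carry the construction over to an arbitrary uncertain pool, make the valuations integral, and amplify the gap. Let $P_*=\min_kP_0(k)$, and let $c=Q(1-P_*)/P_*$. This is the expected collision cost of one service on the least reliable channel, as in [1]. Lemma 4.1 occupies all other channels with valuable requests.

**Lemma 4.1.** *Take a single-channel instance with idle probability $p$ and valuations $w_i\ge0$. Raise each valuation by $c$. In every slot, add $C-1$ requests whose window is that slot and whose valuation is $W$. For a suitable integer $W=O(1+\sum_i(w_i+c))$, the optimal welfare of the new instance on the pool equals $\mathrm{OPT}+HG$, where $G\ge0$ is computable in polynomial time.*

*Proof.* Call the added requests *blockers*. Let $\xi>0$ be the smallest difference between two distinct subset sums of the numbers $P_0(k)$. Let $W$ be the least integer with $W\xi>CQ+\sum_i(w_i+c)$. Let $G$ be the expected welfare in one slot from placing the blockers on the $C-1$ most reliable reported channels, or on all of them if fewer are reported. Since $WP_0(k)\ge Q$, we have $G\ge0$.

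We show by backward induction that the new value function is $F(D,t)+(H-t+1)G$, where $D$ contains no blockers. An assignment in slot $t$ that gives the channel set $J$ to blockers has value

$$W\sum_{k\in J}P_0(k)+(H-t)G$$

plus a term in $[-CQ,\sum_i(w_i+c)]$. Every optimal assignment therefore maximizes $\sum_{k\in J}P_0(k)$.

A channel is left over only if all $C$ channels are reported idle, and its reliability is then $P_*$. Assigning request $i$ to it adds

$$P_*\big(w_i+c+\Delta_i\big)-(1-P_*)Q=P_*(w_i+\Delta_i),$$

where $\Delta_i=F((D\setminus\{i\})^+,t+1)-F(D^+,t+1)$. Since $p=P_*\prod_kP_I(k)$, averaging over the reports gives recursion (1) plus $(H-t+1)G$. ∎

This yields the form of the reduction that we use in Section V.

**Proposition 4.1.** *Fix an uncertain pool and $\zeta>0$. Given $\Phi$, $\omega$ and $s$ as in Proposition 3.1, one can compute in time $s^{O(1)}$ an instance on the pool and a rational $V\ge1$. The instance has integer valuations at most $N$, $\ H\le N$, and $r\le n+O((\omega^2+\log s)^4)$. Moreover,*

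$$\mathrm{val}(\Phi)=1\ \Rightarrow\ \mathrm{OPT}\ge V,\qquad\mathrm{val}(\Phi)\le1-1/s\ \Rightarrow\ \mathrm{OPT}\le(1-2N^{-\zeta})V .$$

*Proof.* Start from the instance of Proposition 3.1, with $N_0$ requests. Put $\Lambda=\lceil2N_0/(V_1-V_0)\rceil$, and replace each $w_i$ by $\lceil\Lambda w_i+c\rceil-c$. This multiplies OPT by $\Lambda$ and then adds a number in $[0,N_0]$.

Next apply Lemma 4.1. The valuations become integers of size $s^{O(1)}$, and $r$ grows by $C-1$. With $V'=\Lambda V_1+HG$, the optimum is at least $V'$ in the first case and at most $V'-1$ in the second. Here $1\le V'\le s^{O(1)}$.

Finally, place $m$ copies of this instance one after another in time. Choose $m=s^{O(1)}$ so that $m$ exceeds every valuation and $m^\zeta\ge2V'$. The optima add, $r$ is unchanged, and $N\ge m$. Take $V=mV'$. ∎

## V. Lower Bounds

We now apply Proposition 4.1 to two families of formulas. We say that an algorithm *approximates* OPT *within* $1-N^{-\zeta}$ if it outputs a number in $[(1-N^{-\zeta})\mathrm{OPT},\mathrm{OPT}]$. Such an algorithm distinguishes the two cases of Proposition 4.1.

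### A. Unrestricted overlap

We use Shamir's theorem [12] in its standard form [13, Chapter 8]. Every language in PSPACE has a public-coin interactive proof in which the verifier accepts members with probability $1$, and accepts non-members with probability at most $1/2$. See [14] for stronger results on stochastic satisfiability.

**Proposition 5.1.** *For a fixed pool that is not uncertain, OPT can be computed in polynomial time. For a fixed uncertain pool, deciding whether $\mathrm{OPT}\ge V$ is PSPACE-complete. In that case, for every fixed $\zeta>0$, it is PSPACE-hard to approximate OPT within $1-N^{-\zeta}$, even with integer valuations at most $N$.*

*Proof.* If $p=1$, every channel is always reported idle and is always idle. Then OPT is the weight of a maximum-weight matching between requests and channel-slot pairs.

For membership in PSPACE, evaluate the recursion of [1] depth first. Its depth is $H$, and all its values have a common denominator of polynomial length.

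For hardness, take the interactive proof for a PSPACE language on a given input. Represent the prover's bits by chosen variables and the verifier's coins by random variables. Express the verifier's final decision as a 3-CNF formula, with auxiliary chosen variables placed last. The resulting formula has no early variables. Its value is $1$ for members and at most $1/2$ for non-members. Apply Proposition 4.1 with $\omega=s$ equal to the length of the formula. ∎

Taking $\zeta=1$ shows that an uncertain pool admits no FPTAS unless P = PSPACE.

### B. The dependence on $r$

For the tight bound, the player must commit to an assignment and then defend it against one random clause. Lemma 5.1 shows that this game has logarithmic width.

**Lemma 5.1.** *Fix $k$. From a $k$-CNF formula on $n$ variables, one can compute in polynomial time a stochastic formula $\Phi$ with at most $n$ early variables and width $O(\log n)$. If the $k$-CNF formula is satisfiable, then $\mathrm{val}(\Phi)=1$. Otherwise $\mathrm{val}(\Phi)\le1-n^{-O(1)}$.*

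*Proof.* Remove duplicate clauses, and then repeat some clauses until their number is a power of two, $2^J=O(n^k)$. Name the clauses by strings in $\{0,1\}^J$. List all occurrences of literals as $t=1,\dots,T$, with the occurrences of each variable consecutive.

The variables of $\Phi$ come in layers. Layer $0$ has random variables $c^0_1,\dots,c^0_J$ and a chosen flag $g^0$. Layer $t\ge1$ has chosen variables $c^t_1,\dots,c^t_J$ and $g^t$, and a variable $x^t$. The variable $x^t$ is early if $t$ is the first occurrence of its original variable, and chosen otherwise. The clauses of $\Phi$ are the following.

- Two clauses express $c^t_j=c^{t-1}_j$, for each $t\ge1$ and each $j$.
- Two clauses express $x^t=x^{t-1}$, whenever $x^t$ is chosen.
- For each $t\ge1$, there are $J+1$ clauses $\neg g^t\vee g^{t-1}\vee\ell$. In one of them, $\ell$ is $x^t$ with the sign of occurrence $t$. In the others, $\ell$ says that $c^t_j$ equals the $j$th bit of the name of the clause containing occurrence $t$.
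- There are unit clauses $\neg g^0$ and $g^T$.

Each clause lies within two consecutive layers, each variable occurs $O(J)$ times, and $\rho=J$. So the width is $O(J)$.

The early variables form an assignment to the original formula. The flag must change from false to true at some $t$. It can do so exactly when occurrence $t$ is true and belongs to the clause named $c^0$. Hence $\mathrm{val}(\Phi)$ is the largest fraction of clauses satisfied by one assignment. This is either $1$ or at most $1-2^{-J}$. ∎

Our main result follows.

**Proposition 5.2.** *Fix an uncertain pool, $\epsilon\in(0,1)$ and $\zeta>0$. Under SETH, no algorithm computes OPT, or approximates it within $1-N^{-\zeta}$, in time $(2-\epsilon)^r(N+H)^{O(1)}$. Under ETH, none does so in time $2^{o(r)}(N+H)^{O(1)}$. Both statements hold even with integer valuations at most $N$.*

*Proof.* Fix $k$, and apply Lemma 5.1 and Proposition 4.1 to a $k$-CNF formula on $n$ variables, with $s=n^{O(1)}$. We obtain an instance with

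$$H\le N\le n^{O(1)},\qquad r\le n+O(\log^8n),$$

where the constants depend on $k$, $\zeta$ and the pool. An algorithm with the first running time decides satisfiability in time

$$(2-\epsilon)^{n+O(\log^8n)}\,n^{O(1)}=O\big((2-\epsilon/2)^n\big).$$

This holds for every $k$, which contradicts SETH. With $k=3$, the second running time contradicts ETH. ∎

### C. Discussion

An operator needs a schedule rather than the number OPT, and a good schedule can be easier to find than its value. Proposition 5.3 shows that this does not help here. A *scheduler* is a possibly randomized algorithm that receives the requests, then sees the reports and outcomes slot by slot, and makes the assignments.

**Proposition 5.3.** *Fix an uncertain pool, $\epsilon\in(0,1)$ and $\zeta>0$. Suppose that a scheduler has expected welfare at least $(1-N^{-\zeta})\mathrm{OPT}$ on all instances with integer valuations at most $N$. If its total running time is polynomial, then PSPACE = BPP. If its total running time is $(2-\epsilon)^r(N+H)^{O(1)}$, then SETH fails for bounded-error randomized algorithms.*

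*Proof.* In the two cases of Proposition 4.1, the scheduler's expected welfare is at least $(1-N^{-\zeta})V$ and at most $(1-2N^{-\zeta})V$, respectively. These differ by at least $N^{-\zeta}$. The welfare of a run lies in $[-CHQ,N^2]$. By Hoeffding's inequality, polynomially many runs on simulated channels distinguish the cases with probability at least $2/3$. Now use the reductions of Propositions 5.1 and 5.2. ∎

*Remark.* The proofs impose no incentive constraints, so Proposition 5.3 applies to the allocation rule of any auction under truthful bids. Also, one channel with $P_I=1$, $P_0=p$ and $Q=0$ is an erasure link with acknowledgments. The same bounds therefore hold for scheduling known weighted packets with deadlines over one such link, for every fixed rational success probability in $(0,1)$.

## VI. Conclusion

In this paper, we determined the complexity of offline social welfare maximization for every fixed pool of i.i.d. channels. Any uncertainty in availability or sensing turns a matching problem into a PSPACE-complete one. Under SETH, the dynamic program of [1] then has the best possible base in its dependence on the overlap $r$.

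Several questions are not addressed here. First, our gap is $N^{-\zeta}$, so the results do not restrict approximation schemes whose running time is exponential in the inverse of the accuracy. Second, the construction uses crossing windows and many distinct valuations, and it does not cover nested windows or a constant number of valuations. Third, we treated the pool as fixed, and we did not study the dependence on the number of channels.
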